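\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,square]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lf}{\mathcal{L}}
\newcommand{\Tn}{\mathcal{T}_n}
\newcommand{\kf}{\kappa_f}
\newcommand{\kt}{\kappa_\Theta}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rown}[1]{|\!|\!|#1|\!|\!|_\infty}
\newcommand{\pfend}{\hfill$\square$}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

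\title{A Direct Proof of Consistency for the Complex Graphical Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The complex graphical lasso (CGLASSO) estimates a sparse spectral precision matrix of a high-dimensional time series from the averaged periodogram. Its consistency theorem, due to Deb, Kuceyeski and Basu, rests on the standard tools of graphical lasso theory: a restricted optimization problem, a primal-dual witness, a power series for the matrix inverse and Brouwer's fixed point theorem. We give a self-contained proof that uses none of them. The optimality conditions yield an exact linear equation for the estimation error, and one orthogonal projection then gives both the error bound and the absence of false edges. The printed statement of the theorem omits a matrix inverse and a square on which its proof relies, and we show by examples that it is false if either is left out. We prove the theorem with both restored, under weaker hypotheses and with smaller constants.
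\end{abstract}

\section{Introduction}\label{sec:intro}

The zeros of a spectral precision matrix describe which components of a stationary time series are conditionally unrelated at a given frequency \citep{dahlhaus}. \citet{deb} estimate this matrix by an $\ell_1$-penalized log-determinant program, the CGLASSO. Their main result, Theorem 4.1 of that paper, bounds the estimation error in three norms and guarantees recovery of the graph. Our subject is the proof of that result.

Formally, let $(X_t)_{t\in\ZZ}$ be a centered stationary series in $\RR^p$, $p\ge2$, and put
\[
\Gamma(h):=\EE[X_tX_{t-h}^\top],\qquad
f(\omega):=\frac1{2\pi}\sum_{h\in\ZZ}\Gamma(h)e^{-\ii h\omega}.
\]
We observe $X_1,\dots,X_n$ and fix one of the Fourier frequencies $\omega_k:=2\pi k/n$, say $\omega_j$. We write $f:=f(\omega_j)$. The target is $\Theta^*:=f^{-1}$.

\subsection{Related works and knowledge gaps}

The theorem has a probabilistic part and a deterministic part. The first says that the averaged periodogram is entrywise close to $f$. \citet{deb} take the required concentration from \citet{sun}. The second says that an accurate input produces an accurate sparse output, and here they follow \citet{ravikumar}. That argument solves a second optimization problem, restricted to the true support. It expands the inverse of the restricted solution in a power series, locates that solution by Brouwer's theorem, and verifies strict dual feasibility to identify it with the estimator.

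The same framework underlies later work on functional data \citep{waghmare} and on spectral precision matrices \citep{wang}. The closest refinement is that of \citet{graczyk}, who treat polyhedral penalties on real matrices and obtain sharper conditions for the graphical lasso. Their proof retains the restricted problem, the witness, the residual bounds and the fixed point argument. They also point out (Section 3.4) that the deviation bound stated by \citet{ravikumar} lacks a factor needed in its proof. The same issue affects the statement in \citet{deb}, whose hypotheses are used again by \citet{debkim}.

The fixed point step is there for a reason. The Taylor remainder is quadratic in the error, so bounding the error requires knowing beforehand that it is small. We know of no earlier proof of this theorem, or of its real analogue, that avoids this localization.

\subsection{Our contributions}

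We replace the Taylor expansion by an identity. If $\hat\Theta$ is the estimator and $W:=\hat\Theta^{-1}$, then
\begin{equation}\label{eq:identity}
f(\hat\Theta-\Theta^*)W=-(W-f).
\end{equation}
The optimality conditions make $W-f$ entrywise small before anything is known about $\hat\Theta-\Theta^*$. With $W$ held fixed, \eqref{eq:identity} is a linear equation whose operator $Y\mapsto fYW$ is positive definite, and is close to the Hessian $Y\mapsto fYf$ on sparse matrices. The deterministic part thereby becomes a short computation in linear algebra (Appendix~\ref{pf:det}). We also prove the probabilistic part directly, so no result of the papers above is used. Separately, we show that the two corrections to the printed statement are necessary.

The individual ingredients are known. The entrywise constraint on $W$ is the dual formulation of \citet{banerjee}. Combining such a constraint with an exact matrix identity is central to the analysis of CLIME \citep{cai}, and the identity \eqref{eq:identity} for two covariance matrices is the starting point of \citet{zhaocaili} for differential networks. Our projection step is the irrepresentability argument for the linear lasso \citep{zhaoyu,wainwright}, in a direct form like that of \citet[Chapter 7]{buhlmann}. Measuring the error after applying the Hessian also appears in \citet{graczyk}. The probabilistic part is a condensed version of the method of \citet{basu} and \citet{sun}, with the usual Chernoff bound for Gaussian quadratic forms \citep{laurent}. What we add is the use of the fitted matrix $W$ to define the inner product in which the linear argument is run.

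\subsection{Organization of the paper}

Section~\ref{sec:method} defines the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} comments on their scope. Appendices~\ref{app:props} and~\ref{app:thm} contain the whole proof of the theorem. Appendix~\ref{app:examples} gives the counterexamples, which that proof does not use.

\subsection{Notation}

Let $[p]:=\{1,\dots,p\}$. For a complex matrix $Y$, we write $Y^\dagger$ for the conjugate transpose and $Y^-$ for $Y$ with its diagonal replaced by zeros. The spectral and Frobenius norms are $\|Y\|$ and $\|Y\|_F$. The largest modulus of an entry is $\|Y\|_\infty$, the sum of the moduli is $\|Y\|_1$, and the largest row sum of moduli is $\rown{Y}$. Thus $\|YZ\|_\infty\le\rown{Y}\|Z\|_\infty$. For $S\subseteq[p]^2$, the vector of entries indexed by $S$ is $Y_S$. A maximum over an empty set is zero.

\section{Background and methods}\label{sec:method}

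\subsection{Averaged periodogram}

Fix a bandwidth $m\ge1$ with $N:=2m+1\le n$. The discrete Fourier transforms and the averaged periodogram at $\omega_j$ are
\[
d_k:=\frac1{\sqrt{2\pi n}}\sum_{t=1}^nX_te^{-\ii t\omega_k},\qquad
\hat f:=\frac1N\sum_{k=j-m}^{j+m}d_kd_k^\dagger .
\]

\subsection{Complex graphical lasso (CGLASSO)}

Given a Hermitian input $P$ and $\lambda>0$, consider the following program over Hermitian positive definite matrices:
\begin{equation}\label{eq:cglasso}
\min_{\Theta\succ0}\ \big\{-\log\det\Theta+\tr(P\Theta)+\lambda\|\Theta^-\|_1\big\}.
\end{equation}
The CGLASSO estimator is the minimizer for $P=\hat f$. We need only the following standard fact about it, proved in Appendix~\ref{pf:kkt}.

\begin{lemma}[Optimality conditions]\label{lem:kkt}
If $P\succeq0$ has a positive diagonal, then \eqref{eq:cglasso} has a unique minimizer $\hat\Theta$. It satisfies $\hat\Theta^{-1}=P+\lambda\Psi$, where $\|\Psi\|_\infty\le1$, $\Psi_{aa}=0$, and $\overline{\hat\Theta_{ab}}\,\Psi_{ab}=|\hat\Theta_{ab}|$ for $a\ne b$.
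\end{lemma}

\section{Theoretical properties}\label{sec:theory}

We work with the assumptions and parameters of \citet{deb}.

\begin{assumption}[First order summability]\label{asn:sum}
The series is centered, stationary and Gaussian, and both of the following are finite:
\[
\Lf:=4\sum_{h\ge0}h\|\Gamma(h)\|,\qquad
\M:=\sup_\omega\max\{\|f(\omega)\|,\|f(\omega)^{-1}\|\}.
\]
\end{assumption}

Note that $\M\ge1$.

\paragraph*{Approximation bias} Put $\Tn:=(2\pi)^{-1}\sum_{|h|>n}\|\Gamma(h)\|$ and $\mathcal V_{m,n}:=\Tn+m\Lf/n$.

\paragraph*{Sparsity parameters} Let $E(\Theta):=\{(a,b):a\ne b,\ \Theta_{ab}\ne0\}$ and $s:=|E(\Theta^*)|$. Let $S$ be the support of $\Theta^*$, diagonal included, so that $|S|=s+p$. Let $d$ be the largest number of nonzero entries in a row of $\Theta^*$.

\paragraph*{Model parameters} Let $\Upsilon$ be the Hessian of $-\log\det$ at $\Theta^*$, that is, the positive definite $p^2\times p^2$ matrix of the map $Y\mapsto fYf$. (It is customarily written $f\otimes f$; for complex $f$, one factor is transposed.) Put
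\begin{equation}\label{eq:kappa}
\kf:=\rown{f},\qquad \kt:=\rown{(\Upsilon_{S,S})^{-1}}.
\end{equation}

\begin{assumption}[Incoherence]\label{asn:inc}
For some $\alpha\in(0,1]$, we have $\rown{\Upsilon_{S^c,S}(\Upsilon_{S,S})^{-1}}\le1-\alpha$.
\end{assumption}

We write $C_\alpha:=1+8/\alpha$.

\subsection{Consistency of CGLASSO}

For $A>0$, define
\[
\Delta_f:=\M\sqrt{\frac{A\log p}{2m+1}}+\mathcal V_{m,n}.
\]

\begin{theorem}[Consistency of CGLASSO]\label{thm:main}
Suppose that Assumptions~\ref{asn:sum} and~\ref{asn:inc} hold, that $\kf,\kt\ge1$, and that
\begin{equation}\label{eq:cond}
d\Delta_f\le\frac{\alpha}{3\kt\kf C_\alpha}.
\end{equation}
Take $\lambda=8\Delta_f/\alpha$ and put $r:=\frac32\kt C_\alpha\Delta_f$. With probability at least $1-4\exp(-(A/16-2)\log p)$, the CGLASSO estimator satisfies:
\begin{enumerate}
\item[(a)] $\|\hat\Theta-\Theta^*\|_\infty\le r$;
\item[(b)] $E(\hat\Theta)\subseteq E(\Theta^*)$, and $E(\hat\Theta)$ contains every edge $(a,b)$ with $|\Theta^*_{ab}|>r$;
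\item[(c)] $\|\hat\Theta-\Theta^*\|_F\le r\sqrt{s+p}$ and $\|\hat\Theta-\Theta^*\|\le r\min\{\sqrt{s+p},\,d\}$.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with the original statement]\label{rem:compare}
Theorem 4.1 of \citet{deb} has the same penalty and the same conclusions, with $2$ in place of $3/2$, with $d+1$ in place of $d$ in (c), and with unspecified universal constants in place of $4$ and $1/16$. It also assumes $n\gtrsim\Lf\M^3\log p$, $\Tn\le1/(4\M)$ and $\M^2\log p\lesssim m\le n/(4\M\Lf)$, which we do not need. In place of \eqref{eq:cond} it prints
\begin{equation}\label{eq:printed}
d\Delta_f\le[6\kt^2\kf^3C_\alpha]^{-1}.
\end{equation}
Two corrections to the printed text are required.
\begin{enumerate}
\item[(i)] The definition of $\kt$ is printed without the inverse in \eqref{eq:kappa}. The lemmas of \citet{ravikumar} invoked in the proof have the inverse, and without it (a) is false (Appendix~\ref{pf:inverse}).
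\item[(ii)] The proof uses $C_\alpha^2$ where \eqref{eq:printed} has $C_\alpha$. Without the square, (b) is false (Proposition~\ref{prop:sharp}).
\end{enumerate}
The corrected condition $d\Delta_f\le[6\kt^2\kf^3C_\alpha^2]^{-1}$ implies \eqref{eq:cond}, because $1/C_\alpha\le\alpha/8$. Hence Theorem~\ref{thm:main} contains the corrected theorem in full, and relaxes its bound on $d\Delta_f$ by a factor of at least $16\kt\kf^2$. Even the unsquared condition \eqref{eq:printed} implies \eqref{eq:cond} whenever $\alpha\kt\kf^2\ge1/2$, and in particular for all $\alpha\ge1/2$.
\end{remark}

The theorem follows from two propositions. The first involves no probability.

\begin{proposition}[Deterministic bound]\label{prop:det}
Suppose that Assumption~\ref{asn:inc} holds. Let $P\succeq0$ have a positive diagonal, and let $\Delta>0$ satisfy
\[
\|P-f\|_\infty\le\Delta,\qquad \kf\kt\,d\,C_\alpha\Delta\le\alpha/3.
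\]
Then the minimizer $\hat\Theta$ of \eqref{eq:cglasso} with $\lambda=8\Delta/\alpha$ is supported on $S$, and $\|\hat\Theta-\Theta^*\|_\infty\le\frac32\kt C_\alpha\Delta$.
\end{proposition}

\begin{proposition}[Deviation of the averaged periodogram]\label{prop:dev}
Under Assumption~\ref{asn:sum}, the diagonal of $\hat f$ is positive almost surely, and for $0<\eta\le1$,
\[
\PP\big(\|\hat f-f\|_\infty>\M\eta+m\Lf/n\big)\le4p^2e^{-N\eta^2/16}.
\]
\end{proposition}

\paragraph*{Proof sketch} For Proposition~\ref{prop:det}, project the error onto the matrices supported on $S$, using the inner product $\tr(Y^\dagger fZW)$. The entries of \eqref{eq:identity} in $S$ bound the projection. The entries outside $S$ then show that the squared length of the residual is at most zero. For Proposition~\ref{prop:dev}, each entry of $N\hat f$ is a Gaussian quadratic form of rank at most $N$ and norm at most $\M$. Full proofs are in Appendices~\ref{pf:det} and~\ref{pf:dev}.

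\subsection{Necessity of the dependence on $\alpha$}

The right side of \eqref{eq:cond} is of order $\alpha^2$, while that of \eqref{eq:printed} is of order $\alpha$. The next result shows that, for the stated penalty, no larger order than $\alpha^2$ is possible.

\begin{proposition}[False edges beyond the quadratic threshold]\label{prop:sharp}
For every sufficiently small $\alpha>0$ there is a Gaussian white noise in $\RR^6$ satisfying Assumption~\ref{asn:inc} with equality, for which $\M$, $\kf$, $\kt$ and $\rown{\Upsilon_{S,S}}$ lie between $1$ and an absolute constant, and the following holds. Take $j=0$ and $\lambda=8\Delta_f/\alpha$, and let $\alpha\to0$ with $\Delta_f/\alpha\to0$ and $\Delta_f/\alpha^2\to\infty$. Then eventually $\|\hat f-f\|_\infty\le\Delta_f$ implies $E(\hat\Theta)\not\subseteq E(\Theta^*)$.
\end{proposition}

\begin{remark}
White noise has $\Lf=\Tn=0$, so for fixed $A$ the choice $\alpha=m^{-1/3}$, $m\to\infty$, lies in this regime. All printed hypotheses of \citet[Theorem 4.1]{deb} then hold for large $m$, with or without the inverse in $\kt$, since $dC_\alpha\Delta_f\to0$. Yet by Proposition~\ref{prop:dev} a false edge appears with probability at least $1-4\cdot6^{2-A/16}$, which is arbitrarily close to one for large $A$.
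\end{remark}

\section{Discussion}\label{sec:discussion}

Proposition~\ref{prop:det} uses the data only through $\|P-f\|_\infty$, so it can be combined with any entrywise deviation bound, including those for non-Gaussian linear processes. For real $P$ the minimizer is real, by uniqueness. The proposition therefore also gives a short proof of the deterministic part of the graphical lasso theorem of \citet{ravikumar}, in its corrected form.

We have not revisited the nodewise regression theory behind the adaptive estimator of \citet{deb}, and we do not claim to improve the thresholds of \citet{graczyk}. We also leave open whether (a) and (c), taken without (b), hold under the unsquared condition \eqref{eq:printed} when $\alpha\kt\kf^2<1/2$.

\begin{thebibliography}{99}
\small
\bibitem[Banerjee et~al.(2008)]{banerjee} O.~Banerjee, L.~El~Ghaoui and A.~d'Aspremont. Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. \emph{J. Mach. Learn. Res.}, 9:485--516, 2008.

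\bibitem[Basu and Michailidis(2015)]{basu} S.~Basu and G.~Michailidis. Regularized estimation in sparse high-dimensional time series models. \emph{Ann. Statist.}, 43:1535--1567, 2015.

\bibitem[B\"uhlmann and van~de~Geer(2011)]{buhlmann} P.~B\"uhlmann and S.~van~de~Geer. \emph{Statistics for High-Dimensional Data}. Springer, 2011.

\bibitem[Cai et~al.(2011)]{cai} T.~Cai, W.~Liu and X.~Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{J. Amer. Statist. Assoc.}, 106:594--607, 2011.

\bibitem[Dahlhaus(2000)]{dahlhaus} R.~Dahlhaus. Graphical interaction models for multivariate time series. \emph{Metrika}, 51:157--172, 2000.

\bibitem[Deb et~al.(2024)]{deb} N.~Deb, A.~Kuceyeski and S.~Basu. Regularized estimation of sparse spectral precision matrices. arXiv:2401.11128, 2024.

\bibitem[Deb et~al.(2026)]{debkim} N.~Deb, Y.~Kim and S.~Basu. Inference for high-dimensional sparse spectral precision matrices. arXiv:2606.07986, 2026.

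\bibitem[Graczyk et~al.(2025)]{graczyk} P.~Graczyk, B.~Ko{\l}odziejek, H.~Nakashima and M.~Wilczy\'nski. From graphical lasso to atomic norms: high-dimensional pattern recovery. arXiv:2506.13353, 2025.

\bibitem[Laurent and Massart(2000)]{laurent} B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28:1302--1338, 2000.

\bibitem[Ravikumar et~al.(2011)]{ravikumar} P.~Ravikumar, M.~J. Wainwright, G.~Raskutti and B.~Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. \emph{Electron. J. Stat.}, 5:935--980, 2011.

\bibitem[Sun et~al.(2018)]{sun} Y.~Sun, Y.~Li, A.~Kuceyeski and S.~Basu. Large spectral density matrix estimation by thresholding. arXiv:1812.00532, 2018.

\bibitem[Waghmare et~al.(2023)]{waghmare} K.~G. Waghmare, T.~Masak and V.~M. Panaretos. The functional graphical lasso. arXiv:2306.02347, 2023.

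\bibitem[Wainwright(2009)]{wainwright} M.~J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory}, 55:2183--2202, 2009.

\bibitem[Wang et~al.(2026)]{wang} L.~Wang, L.~Shen and Z.~Zhou. Sparse spectral precision matrix estimation for high-dimensional time series. arXiv:2611.41520, 2026.

\bibitem[Zhao and Yu(2006)]{zhaoyu} P.~Zhao and B.~Yu. On model selection consistency of Lasso. \emph{J. Mach. Learn. Res.}, 7:2541--2563, 2006.

\bibitem[Zhao et~al.(2014)]{zhaocaili} S.~D. Zhao, T.~T. Cai and H.~Li. Direct estimation of differential networks. \emph{Biometrika}, 101:253--268, 2014.
\end{thebibliography}

\appendix

\section{Proofs of the propositions}\label{app:props}

\subsection{Proof of Proposition~\ref{prop:det}: Deterministic bound}\label{pf:det}

Put $G:=\hat\Theta-\Theta^*$, $W:=\hat\Theta^{-1}$, $D:=W-f$ and $\rho:=\lambda+\Delta=C_\alpha\Delta$. Lemma~\ref{lem:kkt} gives $D=\lambda\Psi+(P-f)$. Since $G$ and $\hat\Theta$ agree outside $S$,
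\begin{equation}\label{eq:D}
\|D\|_\infty\le\rho,\qquad
\re\big(\overline{G_{ab}}D_{ab}\big)\ge(\lambda-\Delta)|G_{ab}|\quad\text{for }(a,b)\notin S.
\end{equation}

\paragraph*{The projection} Because $f$ and $W$ are positive definite,
\[
\langle Y,Z\rangle:=\tr(Y^\dagger fZW)=\sum_{a,b}\overline{Y_{ab}}\,(fZW)_{ab}
\]
is an inner product on all of $\CC^{p\times p}$, with $\langle Y,Y\rangle=\|f^{1/2}YW^{1/2}\|_F^2$. Write $G=U+V$, where $U$ is the orthogonal projection of $G$ onto the matrices supported on $S$. (Neither part need be Hermitian.) Then $V_{S^c}=G_{S^c}$, and orthogonality says that $(fVW)_S=0$. The identity $fGW=f-W$ becomes
\begin{equation}\label{eq:split}
-D=fUf+fUD+fVW.
\end{equation}

\paragraph*{Entries in $S$} Let $u:=\|(fUf)_S\|_\infty=\|\Upsilon_{S,S}U_S\|_\infty$. The definition of $\kt$ and Assumption~\ref{asn:inc} give
\[
\|U\|_\infty\le\kt u,\qquad
\|(fUf)_{S^c}\|_\infty=\|\Upsilon_{S^c,S}U_S\|_\infty\le(1-\alpha)u.
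\]
Each row of $U$ has at most $d$ nonzero entries, so
\[
\|fUD\|_\infty\le\rown{f}\,\rown{U}\,\|D\|_\infty\le\kf\cdot d\kt u\cdot\rho\le\alpha u/3.
\]
The last term of \eqref{eq:split} vanishes on $S$. Hence $u\le\rho+\alpha u/3$, that is,
\begin{equation}\label{eq:u}
(1-\alpha/3)\,u\le\rho.
\end{equation}

\paragraph*{Entries outside $S$} By the same bounds, together with $\alpha\rho\ge8\Delta$,
\[
\|(fUf+fUD)_{S^c}\|_\infty\le(1-2\alpha/3)u\le(1-\alpha/3)^2u\le(1-\alpha/3)\rho\le\lambda-\tfrac53\Delta.
\]
Combining this with \eqref{eq:split} and \eqref{eq:D},
\[
\langle V,V\rangle
=-\re\sum_{(a,b)\notin S}\overline{G_{ab}}\,(D+fUf+fUD)_{ab}
\le\big[-(\lambda-\Delta)+\lambda-\tfrac53\Delta\big]\|G_{S^c}\|_1\le0.
\]
Thus $V=0$. So $G=U$ is supported on $S$, and $\|G\|_\infty\le\kt u\le\frac32\kt\rho$ by \eqref{eq:u}. \pfend

\subsubsection{Proof of Lemma~\ref{lem:kkt}: Optimality conditions}\label{pf:kkt}

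Choose $t\in(0,1)$ with $t\|P\|_\infty\le\lambda$. Then $P-tP^-=(1-t)P+t\diag(P)\succeq cI$ for some $c>0$. The objective is at least
\[
-\log\det\Theta+\tr((P-tP^-)\Theta)\ge\sum_i(c\theta_i-\log\theta_i),
\]
where the $\theta_i$ are the eigenvalues of $\Theta$. Its sublevel sets are therefore compact subsets of the open cone $\{\Theta\succ0\}$. A minimizer exists, and it is unique by strict convexity. The smooth part of the objective has gradient $P-\Theta^{-1}$. Varying a diagonal entry gives $(\hat\Theta^{-1}-P)_{aa}=0$. Varying a conjugate pair of off-diagonal entries shows that $\Psi_{ab}:=(\hat\Theta^{-1}-P)_{ab}/\lambda$ is a subgradient of $z\mapsto|z|$ at $\hat\Theta_{ab}$, which is the stated condition. \pfend

\subsection{Proof of Proposition~\ref{prop:dev}: Deviation of the averaged periodogram}\label{pf:dev}

\paragraph*{Bias} Expanding the product gives $\EE[d_kd_k^\dagger]=\frac1{2\pi}\sum_h(1-|h|/n)_+\Gamma(h)e^{-\ii h\omega_k}$. For $|k-j|\le m$,
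\[
\big|(1-|h|/n)_+e^{-\ii h\omega_k}-e^{-\ii h\omega_j}\big|\le\frac{|h|}n(1+2\pi m).
\]
Since $\sum_{h\in\ZZ}|h|\|\Gamma(h)\|=\Lf/2$, we get $\|\EE\hat f-f\|_\infty\le(1+2\pi m)\Lf/(4\pi n)\le m\Lf/n$.

\paragraph*{Quadratic forms} The data are a linear image of a real standard Gaussian vector $g$. So the vector of $a$th coordinates $(d_k^{(a)})_{|k-j|\le m}$ equals $B_ag$ for a deterministic complex matrix $B_a$ with $N$ rows, and
\[
N\hat f_{ab}=g^\top B_b^\dagger B_a\,g.
\]
For a unit vector $v\in\CC^N$, write $v^\dagger B_ag=\sum_{t=1}^nc_tX_t^{(a)}$. Orthogonality of the Fourier vectors gives $2\pi\sum_t|c_t|^2=1$. By Fourier inversion and Parseval's identity,
\[
\|B_a^\dagger v\|_2^2=\EE|v^\dagger B_ag|^2
=\int_{-\pi}^\pi\Big|\sum_tc_te^{\ii t\omega}\Big|^2f(\omega)_{aa}\,\mathrm d\omega\in[\M^{-1},\M].
\]
The lower bound shows that $B_a\ne0$, so $\hat f_{aa}>0$ almost surely. The upper bound gives $\|B_b^\dagger B_a\|\le\M$. As the rank is at most $N$, it also gives $\|B_b^\dagger B_a\|_F^2\le N\M^2$.

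\paragraph*{Tail bound} Let $Q$ be the symmetrized real part, or the symmetrized imaginary part, of $B_b^\dagger B_a$. Both norm bounds pass to $Q$ by the triangle inequality. Let $\mu_i$ be its eigenvalues. Since $-y-\log(1-y)\le y^2$ for $|y|\le1/2$, diagonalizing $Q$ gives, for $|t|\le1/(4\M)$,
\[
\log\EE e^{t(g^\top Qg-\tr Q)}=\frac12\sum_i\big[-2t\mu_i-\log(1-2t\mu_i)\big]\le2t^2N\M^2.
\]
Markov's inequality with $t=\pm\eta/(4\sqrt2\M)$ yields
\[
\PP\big(|g^\top Qg-\tr Q|>N\M\eta/\sqrt2\big)\le2e^{-N\eta^2/16}.
\]
A union bound over the two parts and the $p^2$ entries gives $\PP(\|\hat f-\EE\hat f\|_\infty>\M\eta)\le4p^2e^{-N\eta^2/16}$. Adding the bias finishes the proof. \pfend

\section{Proof of the theorem}\label{app:thm}

\subsection{Proof of Theorem~\ref{thm:main}: Consistency of CGLASSO}

Put $\eta:=\sqrt{A\log p/N}$. Since $\M,\kf,\kt\ge1$, condition \eqref{eq:cond} gives $\eta\le\Delta_f\le1$. By Proposition~\ref{prop:dev}, with probability at least $1-4p^{2-A/16}$ the matrix $\hat f$ has a positive diagonal and $\|\hat f-f\|_\infty\le\Delta_f$. On this event, Proposition~\ref{prop:det} shows that $G=\hat\Theta-\Theta^*$ is supported on $S$ and that $\|G\|_\infty\le r$. This gives (a) and (b). The matrix $G$ has at most $s+p$ nonzero entries, so $\|G\|\le\|G\|_F\le r\sqrt{s+p}$. It is Hermitian with at most $d$ nonzero entries per row, so $\|G\|\le\rown{G}\le rd$. This gives (c). \pfend

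\section{Supplement on the printed hypotheses}\label{app:examples}

Both examples use Gaussian white noise with covariance $2\pi f$, whose spectral density is the constant $f$, at $j=0$. There $d_{-k}=\overline{d_k}$, so $\hat f$ is real, and $\hat\Theta$ is real by uniqueness. We keep the notation $G,W,D$ of Appendix~\ref{pf:det} and work on the event $\|\hat f-f\|_\infty\le\Delta_f$. On it, Lemma~\ref{lem:kkt} gives $\|D\|_\infty\le\lambda+\Delta_f$. Let $J$ be the $2\times2$ matrix of ones.

\subsection{Proof of Proposition~\ref{prop:sharp}: False edges beyond the quadratic threshold}

\paragraph*{The model} Let $\beta:=\sqrt{2-\alpha}-1$, so that $2\beta+\beta^2=1-\alpha$. Put
\[
K:=\begin{pmatrix}1&-0.95\\-0.95&1\end{pmatrix},\quad
\Omega:=\begin{pmatrix}4&3\\3&4\end{pmatrix},\quad
\Theta^*:=\begin{pmatrix}\Omega&-\beta\Omega&0\\-\beta\Omega&K+2\beta^2\Omega&-\beta\Omega\\0&-\beta\Omega&\Omega\end{pmatrix}.
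\]
This is the precision matrix of $(\beta\zeta+\xi,\ \zeta,\ \beta\zeta+\xi')$, where $\zeta,\xi,\xi'$ are independent Gaussian vectors with precision matrices $K,\Omega,\Omega$. Using bracketed subscripts for $2\times2$ blocks, we thus have
\[
f_{[22]}=K^{-1},\qquad f_{[12]}=f_{[23]}=\beta K^{-1},\qquad f_{[13]}=\beta^2K^{-1}.
\]
The off-diagonal entry of $\Theta^*_{[22]}$ tends to $6(\sqrt2-1)^2-0.95>0$ as $\alpha\to0$. So for small $\alpha$, the set $S^c$ consists of the blocks $[13]$ and $[31]$, and $\Theta^*$ converges to a positive definite matrix with the same support.

It follows that $\M,\kf,\kt$ and $\rown{\Upsilon_{S,S}}$ are bounded. They are also at least $1$. For $\kf$ and $\rown{\Upsilon_{S,S}}$, this holds because $K^{-1}$ has diagonal entries above $1$. For $\kt$, let $\theta$ be the first column of $\Theta^*$. Then $Y=\theta\theta^\top$ is supported on $S$, with $Y_{11}=16$ and $\|fYf\|_\infty=1$.

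\paragraph*{Incoherence} Let $Y$ be supported on $S$ and let $Z:=fYf$. The equation $(\Theta^*Z\Theta^*)_{[13]}=0$ reads
\[
Z_{[13]}=\beta Z_{[12]}+\beta Z_{[23]}-\beta^2Z_{[22]},
\]
and similarly for the block $[31]$. Hence each row of $\Upsilon_{S^c,S}(\Upsilon_{S,S})^{-1}$ has the three nonzero entries $\beta,\beta,-\beta^2$. Their moduli sum to $1-\alpha$.

\paragraph*{A false edge} In the stated regime, $\lambda\to0$, $\alpha=o(\lambda)$ and $\Delta_f=o(\lambda^2)$. Since $D\to0$, the signs of $\hat\Theta$ and $\Theta^*$ eventually agree on $S$. Lemma~\ref{lem:kkt} then gives
\[
D_{[12]}=-\lambda J+o(\lambda^2),\qquad D_{[23]}=-\lambda J+o(\lambda^2),\qquad D_{[22]}=\lambda(J-I)+o(\lambda^2).
\]
Suppose that $\hat\Theta_{[13]}=0$. The Schur complement of $W_{[22]}$ in $W$ is then block diagonal, so $W_{[13]}=W_{[12]}W_{[22]}^{-1}W_{[23]}$. Substituting $W=f+D$, we obtain
\[
D_{[13]}=\beta D_{[12]}+\beta D_{[23]}-\beta^2D_{[22]}
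+(D_{[12]}-\beta D_{[22]})\,W_{[22]}^{-1}\,(D_{[23]}-\beta D_{[22]}).
\]
The last term equals $\lambda^2TKT+o(\lambda^2)$, where $T:=\left(\begin{smallmatrix}1&\sqrt2\\\sqrt2&1\end{smallmatrix}\right)$. The upper right entry of $TKT$ is $-\gamma$, with $\gamma:=2.85-2\sqrt2>0$. So the upper right entry of $D_{[13]}$ is
\[
-(1-\alpha)\lambda-\gamma\lambda^2+o(\lambda^2)=-\lambda-\gamma\lambda^2+o(\lambda^2).
\]
Its modulus eventually exceeds $\lambda+\Delta_f$, a contradiction. Therefore $\hat\Theta_{[13]}\ne0$. \pfend

\subsection{Necessity of the inverse in $\kt$}\label{pf:inverse}

Take $p=2$ and $f=\left(\begin{smallmatrix}1&0.9\\0.9&1\end{smallmatrix}\right)$. Then $S^c$ is empty, we may take $\alpha=1$, and $1\le\rown{\Upsilon_{S,S}}\le4$. Fix a large $A$ and let $m\to\infty$, so that $\Delta_f\to0$. Every hypothesis in Remark~\ref{rem:compare} eventually holds, with or without the square. If $\kt$ were $\rown{\Upsilon_{S,S}}$, the original conclusion (a) would give $\|G\|_\infty\le72\Delta_f$.

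However, eventually $\hat\Theta_{12}<0$, so $D=-8\Delta_f(J-I)+(\hat f-f)$. For $v:=(1,-1)^\top$ this gives $v^\top Dv\ge16\Delta_f-4\Delta_f=12\Delta_f$. Since $G=-\Theta^*D\Theta^*+O(\Delta_f^2)$ and $\Theta^*v=10v$,
\[
\|G\|_\infty\ge\tfrac14|v^\top Gv|\ge300\Delta_f-O(\Delta_f^2).
\]
By Proposition~\ref{prop:dev}, that version of (a) therefore fails with probability at least $1-4\cdot2^{2-A/16}$. \pfend

\end{document}
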